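# Orthants of Symmetric Tensors on Which Sum of Squares Programming Finds the Maximum Eigenvalue: A Classification in Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximum $H$-eigenvalue of an essentially nonnegative symmetric tensor of even order is known to be the optimal value of one sum of squares (SOS) program. These tensors form one of the orthants obtained by prescribing a weak sign for every off-diagonal entry. In this paper, we ask which other orthants share this property. We first show that, for even order $m\ge4$ and dimension $n\ge5(m+1)$, there are none, apart from those obtained by changing the signs of variables. On every other orthant, no fixed level of the Lasserre hierarchy is exact. Then, we consider arbitrary semi-definite programs. For $n\ge35(m+1)$, suppose that the maximum eigenvalue has a semi-definite representation on an orthant. We prove that, after a change of signs of the variables, negative signs occur only at square monomials, and that deleting at most $80m^2$ indices removes all of them.

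**Keywords** Symmetric tensors · Maximum eigenvalue · Sign patterns · Sum of squares of polynomials · Semi-definite representation

## 1 Introduction

This article studies how the signs of the entries of a symmetric tensor decide whether its maximum eigenvalue can be found by semi-definite programming. Eigenvalues of tensors were introduced by Qi [1] and Lim [2]. A symmetric tensor $\mathcal A$ of even order $m$ and dimension $n$ defines a form $f(x)=\mathcal Ax^m$, and its maximum $H$-eigenvalue $\lambda_1(\mathcal A)$ is the maximum of $f$ on the sphere $\|x\|_m=1$. Replacing nonnegativity by a sum of squares condition gives a computable upper bound for $\lambda_1(\mathcal A)$.

Using a theorem of Fidalgo and Kovacec [3], Hu, Li, Qi, and Song [4] proved that this bound is exact when $\mathcal A$ is essentially nonnegative, that is, when its off-diagonal entries are nonnegative. Hu, Li, and Qi [5] extended the approach to constrained problems. Later, exactness was obtained for classes with entries of both signs, namely the negatives of extended $Z$-tensors [6] and the $W$-tensors [7]. These are sufficient conditions, and they admit negative entries only by requiring many other entries to vanish.

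In the opposite direction, Hilbert's theorem [8] implies that the bound fails for some tensors, unless $m=2$, $n\le2$, or $(m,n)=(4,3)$. Blekherman, Smith, and Velasco [9] extended that theorem to irreducible varieties with dense real points, which covers forms with a prescribed Newton polytope but imposes no signs. For quartics in which every variable occurs squared, conditions on zeros and signs have been studied through copositive matrices [10, 11]. Scheiderer [12] proved that, outside Hilbert's cases, the cone of nonnegative forms has no semi-definite representation. Bodirsky, Kummer, and Thom [13] proved the same for copositive matrices of size at least five. The theorems of Hilbert and Scheiderer show that some choice of signs must fail, but they do not say which.

In this paper, we prove a converse of the theorem in [4]. We prescribe a weak sign for every off-diagonal entry and ask when the SOS bound is exact on the resulting orthant. To our knowledge, this question has not been considered before. For even $m\ge4$ and $n\ge5(m+1)$, the only such orthants are the essentially nonnegative one and its images under changes of signs of the variables. Raising the degree of the relaxation adds no others. For $n\ge35(m+1)$, we also show that an arbitrary semi-definite representation can do little more: it requires the orthant to be essentially nonnegative after such a change of signs and the deletion of at most $80m^2$ indices.

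The paper proceeds as follows. Section 2 gives the definitions and some lemmas on sums of squares. Section 3 treats two basic classes of forms in which nonnegativity does not imply an SOS decomposition. Section 4 contains the classification, and Sect. 5 deals with general semi-definite programs. Section 6 lists the questions that remain open.

## 2 Preliminaries

In this section, we introduce sign patterns and the operations that we will apply to them.

Throughout, $m=2d\ge4$. For an $m$th-order $n$-dimensional real symmetric tensor $\mathcal A$, write $f(x)=\mathcal Ax^m=\sum_{|\alpha|=m}f_\alpha x^\alpha$. By [4, Lemma 2.1],
$$\lambda_1(\mathcal A)=\max\{f(x):\|x\|_m=1\}.$$
The *support* of a monomial is the set of indices of its variables. A monomial is *mixed* if its support has at least two elements, and is a *square* if all its exponents are even. The coefficients of the mixed monomials are positive multiples of the off-diagonal entries of $\mathcal A$. Note that a nonsquare monomial of degree $m$ has at least two odd exponents.

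**Definition 2.1** A *sign pattern* $\sigma$ assigns a sign $\sigma_\alpha\in\{1,-1\}$ to every mixed monomial of degree $m$. Its *orthant* is
$$S_\sigma:=\{\mathcal A:\sigma_\alpha f_\alpha\ge0\text{ for all mixed }x^\alpha\}.$$
A *switching* of $\sigma$ is a pattern $(s^\alpha\sigma_\alpha)$ with $s\in\{1,-1\}^n$. The *positive pattern* has $\sigma_\alpha=1$ for all $\alpha$.

The orthant of the positive pattern consists of the essentially nonnegative tensors. Let $\Sigma^2_{2j}$ denote the sums of squares of polynomials of degree at most $j$. For $k\ge0$, the $k$th level of the Lasserre hierarchy [14] is
$$(P_k)\qquad v_k(\mathcal A):=\inf\bigl\{r: r-f+p\cdot(\|x\|_m^m-1)\in\Sigma^2_{m+2k},\ \deg p\le2k\bigr\}.$$
Always $v_k(\mathcal A)\ge\lambda_1(\mathcal A)$. We say that $(P_k)$ is *exact on* $S_\sigma$ if equality holds for all $\mathcal A\in S_\sigma$. A switching corresponds to the substitution $x_i\mapsto s_ix_i$, which changes neither $\lambda_1$ nor $v_k$.

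**Lemma 2.1** [4, Theorem 3.1] *If $\mathcal A$ is an essentially nonnegative symmetric tensor of even order, then $v_0(\mathcal A)=\lambda_1(\mathcal A)$.*

Recall that a form of even degree is SOS if and only if it is SOS after one variable is set equal to $1$. We also use the Choi–Lam form [15]
$$Q_0:=X_4^4+X_1^2X_2^2+X_2^2X_3^2+X_3^2X_1^2-4X_1X_2X_3X_4,$$
which is nonnegative and not SOS. For a linear space $U$ of real functions, $\Sigma U^2$ denotes the set of finite sums of squares of elements of $U$.

**Lemma 2.2** *Let $D$ be a set, and let $\phi_\nu:D\to\mathbb R^N$ converge pointwise to a map $\phi$ with linearly independent components. Suppose that $g_\nu=\phi_\nu^TG_\nu\phi_\nu$, with $G_\nu\succeq0$, converges pointwise to $g$. Then $g=\phi^TG\phi$ for some $G\succeq0$. In particular, $\Sigma U^2$ is closed under pointwise limits when $\dim U<\infty$.*

*Proof* Choose points $w_1,\dots,w_N$ with $\sum_j\phi(w_j)\phi(w_j)^T\succ0$. There is $c>0$ such that $\sum_jg_\nu(w_j)\ge c\operatorname{tr}G_\nu$ for all large $\nu$. Hence $(G_\nu)$ is bounded, and any limit point serves as $G$. □

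The next lemma is a version of the scaling arguments of Reznick [16] and Scheiderer [12].

**Lemma 2.3** *Let $g$ be a polynomial on $\mathbb R^l$, and let $U$ be a finite-dimensional space of functions on a nonempty open set $D\subseteq\mathbb R^l$. Then $g$ is SOS in each of the following cases:*

(a) *$D$ is a ball centered at $0$, the elements of $U$ are analytic, and $g(tw)\in\Sigma U^2$ for all $t\ge1$;*

(b) *the elements of $U$ are semialgebraic, and $g(t(w-w_0))\in\Sigma U^2$ for all $t\ge1$ and $w_0\in D$.*

*Proof* (a) Choose a basis $\psi_1,\dots,\psi_N$ of $U$ adapted to the filtration by order of vanishing at $0$. The lowest-order Taylor parts $p_i$ of the $\psi_i$ are then linearly independent forms. As $t\to\infty$,
$$t^{\deg p_i}\psi_i(w/t)\to p_i(w)\quad\text{for all }w\in D.$$
For each $t\ge1$, the function $g$ on $D$ is a sum of squares of linear combinations of the functions on the left. By Lemma 2.2, $g$ agrees with an SOS polynomial on $D$, and hence everywhere.

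(b) Finitely many semialgebraic functions on $D$ are simultaneously analytic on some ball [17]. Take $w_0$ to be its center and apply (a). □

**Definition 2.2** A *class* is a convex cone $K$ of forms of degree $m$ generated by all $\pm x_i^m$ and by some signed mixed monomials. A signed monomial in $K$ is called *available*. The class is *exact* if all its nonnegative forms are SOS. It is *weakly exact* if all its nonnegative forms lie in $\Sigma U^2$ for one finite-dimensional space $U$ of semialgebraic functions.

Every exact class is weakly exact. To a pattern $\sigma$ we associate the class
$$K_\sigma:=\{-\mathcal Ax^m:\mathcal A\in S_\sigma\},$$
in which $-\sigma_\alpha x^\alpha$ is available. Thus the positive pattern makes every mixed monomial available with a minus sign.

**Lemma 2.4** *Suppose that every nonnegative form in a class $K$ lies in $\Sigma U^2$, where $\dim U<\infty$. Let $P\in K$ be nonnegative, with real zero set $V$. If $G\in K$ is nonnegative on $V$, then $G|_V\in\Sigma(U|_V)^2$.*

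*Proof* Let $\delta>0$. By compactness of the sphere, $G+\delta\|x\|_m^m+cP$ is nonnegative for large $c$. This form belongs to $K$, and so to $\Sigma U^2$. Restrict it to $V$, let $\delta\to0$, and apply Lemma 2.2. □

A *minor* of a class is its image under a finite sequence of the following substitutions:

- *switching*, which replaces $x_i$ by $-x_i$;
- *deletion*, which sets $x_i=0$;
- *contraction*, which sets $x_j=\varepsilon x_i$ with $\varepsilon=\pm1$, and is allowed when $-\varepsilon x_i^cx_j^{m-c}$ is available for some odd $c$.

Under deletion and contraction, available monomials in the surviving variables remain available.

**Lemma 2.5** *Every minor of an exact class is exact, and every minor of a weakly exact class is weakly exact.*

*Proof* Switching is clear. For a deletion, apply Lemma 2.4 with $P=x_i^m$. For a contraction, take
$$P=cx_i^m+(m-c)x_j^m-\varepsilon m\,x_i^cx_j^{m-c}.$$
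By the arithmetic–geometric mean inequality, $P\ge0$. As $c$ and $m-c$ are odd, its zero set is $\{x_j=\varepsilon x_i\}$. □

## 3 Two Classes That Are Not Exact

In this section, we establish the two obstructions on which the classification rests. The first shows that a single square of the wrong sign destroys exactness. The idea is to start from a binary form with two positive zeros and to replace one of its terms by a product of $m$ distinct variables.

**Proposition 3.1** (One Square of the Wrong Sign) *Let $K$ be a class in at least $m+2$ variables in which every nonsquare monomial is available with a minus sign. If some mixed square $x^\alpha$ is available with a plus sign, then $K$ is not exact.*

*Proof* Suppose that $K$ is exact. Delete all but $m+2$ variables, keeping those of $x^\alpha$. Name them $z,y_0,y_0',y_1,\dots,y_{m-1}$, where $z$ occurs in $x^\alpha$ with an even exponent $a$, $2\le a\le m-2$. Contract $y_0'=y_0$.

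The monomial $x^\alpha$ becomes $z^a\mu$, where $\mu$ is a square in the $y_i$. Moreover, $-y_i^2y_0^{m-2}$ is available for $i\ge1$, being the image of $-y_i^2y_0^{m-3}y_0'$. So the minor contains the nonnegative form
$$P=\sum_{i=1}^{m-1}\bigl(2y_i^m+(m-2)y_0^m-my_i^2y_0^{m-2}\bigr),$$
whose zero set is $V=\{|y_1|=\dots=|y_{m-1}|=|y_0|\}$.

The span of $1,t,t^a,t^{m-1},t^m$ contains a nonzero polynomial $g$ that vanishes together with its derivative at $t=1$ and $t=2$. By Descartes' rule of signs, its five coefficients are nonzero and alternate in sign, both zeros are exactly double, and there are no other positive zeros. Hence we may write
$$g(t)=c_0-c_1t+c_2t^a-c_3t^{m-1}+c_4t^m,$$
with all $c_i>0$ and $g\ge0$ on $[0,\infty)$. The form
$$G=c_0y_0^m-c_1zy_1\cdots y_{m-1}+c_2z^a\mu-c_3z^{m-1}y_0+c_4z^m$$
belongs to the minor, and $G\ge0$ on $V$. Indeed, $G\ge y_0^mg(|z/y_0|)$ there if $y_0\ne0$, and $G=c_4z^m$ otherwise. By Lemmas 2.4 and 2.5, $G=\sum_kq_k^2$ on $V$ for some forms $q_k$ of degree $d$.

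Set $z=t$, $y_0=1$, and $y_i=\varepsilon_i\in\{1,-1\}$ for $i\ge1$. Expand
$$q_k=\sum_{J\subseteq\{1,\dots,m-1\}}q_{k,J}(t)\,\varepsilon^J,\qquad \varepsilon^J:=\prod_{i\in J}\varepsilon_i.$$
Here $\deg q_{k,J}\le d-|J|$, and $q_{k,J}=0$ if $|J|>d$. Since $|J|+|J^c|=2d-1$, comparing the coefficients of $\varepsilon_1\cdots\varepsilon_{m-1}$ gives
$$-c_1t=2\sum_k\sum_{|J|=d}q_{k,J}(t)\,q_{k,J^c}(t).\tag{1}$$
In this sum, $q_{k,J}$ is constant and $q_{k,J^c}$ is affine.

If $t\in\{1,2\}$ and $\varepsilon_1\cdots\varepsilon_{m-1}=1$, then $G=0$, and so every $q_k$ vanishes. Multiplying by $\varepsilon^J$ and averaging over these sign vectors, we obtain
$$q_{k,J}(t)+q_{k,J^c}(t)=0\qquad(t=1,2).$$
Thus each affine function $q_{k,J^c}$ in (1) takes the same value twice and is constant. The right side of (1) is therefore constant, which contradicts $c_1>0$. □

For $m=4$, the same phenomenon can be seen in an explicit form.

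**Example 3.1** Consider
$$h=3x^4+6x^2y^2+2y^4+2\sum_{i=1}^3z_i^4-2x^2\sum_{i=1}^3z_i^2-8yz_1z_2z_3.$$
The tensor of $-h$ is essentially nonnegative except for the entries belonging to $x^2y^2$.

To verify that $h\ge0$, we may assume that all variables are nonnegative. Replacing every $z_i$ by $z=(\frac13\sum_iz_i^4)^{1/4}$ does not increase $h$, and gives
$$3(x^2+y^2-z^2)^2+(z-y)^3(3z+y).$$
This is clearly nonnegative if $z\ge y$. If $z<y$, it is at least $(y-z)^2(2y^2+4yz+6z^2)$.

Now put $y=1$ and $z_i=\varepsilon_i\rho$, where $\rho=\sqrt{1+x^2}$ and $\varepsilon_1\varepsilon_2\varepsilon_3=1$. On these four curves, $h=O(x^6)$ as $x\to0$. So every quadratic form $q$ in an SOS decomposition of $h$ is $O(x^3)$ on them. Let $b_1,b_2,b_3$ be the coefficients of $xz_1,yz_1,z_2z_3$ in $q$. Averaging $\varepsilon_1q$ over the curves gives
$$b_1x+b_2+b_3\rho=O(x^3),$$
which forces $b_1=b_2=b_3=0$. By symmetry, $q$ contains no term $yz_i$. Then no $q^2$ contains $yz_1z_2z_3$, and so $h$ is not SOS.

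Our second obstruction will arise from a nonsquare of the wrong sign. Let $T$ be the class in the variables $z,y_1,\dots,y_{d+1}$ generated by the pure powers and the monomials divisible by $z$, each with both signs. The first step of the following proof is Hilbert's method applied to the vertices of a cube, as in Robinson's examples (see [18]).

**Proposition 3.2** *The class $T$ is not weakly exact.*

*Proof* We first show that $T$ is not exact. The nonnegative form
$$P=\sum_{i=1}^{d+1}\bigl(2y_i^m+(m-2)z^m-my_i^2z^{m-2}\bigr)\in T$$
has zero set $V=\{|y_1|=\dots=|y_{d+1}|=|z|\}$. The form $G=z^{d-1}\prod_i(z+y_i)$ belongs to $T$ and is nonnegative on $V$.

If $T$ were exact, Lemma 2.4 would give
$$\prod_i(1+y_i)=\sum_kq_k(y)^2\quad\text{on }\{1,-1\}^{d+1},\qquad\deg q_k\le d.$$
Each $q_k$ vanishes at all vertices other than $(1,\dots,1)$. Since $\deg q_k\le d$, the sum of $y_1\cdots y_{d+1}q_k(y)$ over the vertices is zero. Hence every $q_k$ also vanishes at $(1,\dots,1)$, a contradiction.

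So there is a nonnegative $h\in T$ that is not SOS. The polynomial $g(y)=h(1,y)$ is not SOS either, and its part of degree $m$ is a combination of the $y_i^m$. Every $g(t(y-w_0))$ is a nonnegative polynomial of the same shape, so it is the restriction to $z=1$ of a nonnegative form in $T$. If $T$ were weakly exact, Lemma 2.3(b) would show that $g$ is SOS. □

## 4 Orthants on Which Sum of Squares Programming Is Exact

In this section, we classify the orthants on which $(P_k)$ is exact. We first show that the level $k$ does not matter.

**Proposition 4.1** *If $(P_k)$ is exact on $S_\sigma$ for some $k\ge0$, then $K_\sigma$ is exact.*

*Proof* Let $h\in K_\sigma$ be positive definite, and let $\mathcal A\in S_\sigma$ be the tensor of $-h$. Then $v_k(\mathcal A)=\lambda_1(\mathcal A)<0$, so $(P_k)$ has a feasible point with $r<0$. It follows that $h$ agrees on the sphere $\|x\|_m=1$ with an element of $\Sigma^2_{m+2k}$.

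For $w\in\mathbb R^{n-1}$, put $\nu(w)=\|(1,w)\|_m$. By homogeneity, $h(1,w)\in\Sigma U^2$, where
$$U=\bigl\{\nu(w)^d\,q\bigl((1,w)/\nu(w)\bigr):\deg q\le d+k\bigr\}.$$
This is a finite-dimensional space of analytic functions that does not depend on $h$. For $t\ge1$, the form $h(x_1,tx_2,\dots,tx_n)$ is again a positive definite member of $K_\sigma$. Hence $h(1,tw)\in\Sigma U^2$, and Lemma 2.3(a) shows that $h$ is SOS.

If $h\in K_\sigma$ is only nonnegative, apply this to $h+\delta\|x\|_m^m$ and use Lemma 2.2. □

Borrowing a term from signed graphs [19], we call $\sigma$ *balanced on* a set $I$ of indices if some switching of $\sigma$ equals $1$ on all nonsquare monomials supported in $I$. We call it *balanced* if this holds for $I=\{1,\dots,n\}$. The next lemma shows that an unbalanced pattern has a minor in which many signs are unrestricted.

**Lemma 4.1** *Let $r\ge4$ and $n\ge(r+1)(m+1)$. Let $\mu_1,\dots,\mu_r$ be monomials of degree $m$ in $X_1,\dots,X_4$ such that $X_k$ divides $\mu_k$ for $k\le4$. If $\sigma$ is not balanced, then, up to renaming variables, $K_\sigma$ has a minor that contains $T$ or a minor that contains all $\pm\mu_k$.*

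*Proof* In $K_\sigma$ and in all its minors, every monomial is available with at least one sign. We distinguish two cases.

*Case 1: $\sigma$ is balanced on some set $I$ of $2m+2$ indices.* Assume that $1,2\in I$. Switch so that all nonsquare monomials supported in $I$ are available with a minus sign. Then switch the variables outside $I$ so that $-x_1^{m-1}x_j$ is available for every $j\ne1$.

We claim that, by contracting at most $m$ variables onto $x_1$ and $x_2$, we can make $+x_1^ax_2^{m-a}$ available for an odd $a$. If $+x_2^{m-1}x_j$ is available for some $j\notin I$, then it suffices to contract $x_j=x_1$.

Otherwise, every $x_j$ with $j\ne1,2$ can be contracted onto either of $x_1,x_2$ with $\varepsilon=1$. Since $\sigma$ is not balanced, $+x^\alpha$ is available for some nonsquare $x^\alpha$. Contract each of its variables other than $x_1,x_2$ onto one of these two. If $\alpha_j$ is odd for some $j\ne1,2$, choose the destination of $x_j$ last, so that the final exponent of $x_1$ is odd. If there is no such $j$, then $\alpha_1$ is odd and every choice works. This proves the claim.

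At least $m\ge d+2$ variables indexed by $I\setminus\{1,2\}$ survive. Name $d+2$ of them $z',y_1,\dots,y_{d+1}$, and put $z=x_1$. Delete all variables except these and $x_2$. For every monomial $\mu$ of degree $m-1$ in $z,y_1,\dots,y_{d+1}$, the monomials $\mu z'$ and $\mu x_2$ are nonsquares supported in $I$. So $-\mu z'$ and $-\mu x_2$ are available.

Now contract $z'=z$ and $x_2=-z$; the second contraction is allowed by the claim. Both $-\mu z$ and $+\mu z$ become available. Hence the minor contains $T$.

*Case 2: $\sigma$ is balanced on no set of $2m+2$ indices.* Take any such set $I$ and any $i\in I$. Switch within $I$ so that $-x_i^{m-1}x_l$ is available for all $l\in I\setminus\{i\}$. By assumption, $+x^\alpha$ is then available for a nonsquare supported in $I$. Let $F$ be the union of its support with $\{i\}$, so that $|F|\le m+1$.

Choose $j\ne i$ with $\alpha_j$ odd, and contract $x_l=x_i$ for all $l\in F\setminus\{i,j\}$. The two monomials
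$$-x_i^{m-1}x_j\quad\text{and}\quad+x_i^{m-\alpha_j}x_j^{\alpha_j}\tag{2}$$
are now available. Thus both contractions $x_j=x_i$ and $x_j=-x_i$ are allowed.

Repeat this construction among the indices not yet placed in a set $F$. As $n-(r-1)(m+1)\ge2m+2$, we obtain $r$ disjoint pairs $(i_k,j_k)$ with property (2).

For $k\le4$, put $X_k=x_{i_k}$ and $Y_k=X_k$. For $k>4$, choose a variable $Y_k\in\{X_1,\dots,X_4\}$ dividing $\mu_k$, and contract $x_{i_k}=\pm Y_k$ with a sign that is allowed. This multiplies the two monomials in (2) by the same sign. Hence, for every $k$, both contractions $x_{j_k}=\pm Y_k$ are allowed.

Each of $\mu_k$ and $x_{j_k}\mu_k/Y_k$ is available with some sign. Contract $x_{j_k}$ so that the second signed monomial becomes the negative of the first. Doing this for every $k$ makes all $\pm\mu_k$ available. □

We can now state the main result.

**Theorem 4.1** (Classification of Exact Orthants) *Let $m\ge4$ be even, let $n\ge5(m+1)$, and let $\sigma$ be a sign pattern for $m$th-order $n$-dimensional symmetric tensors. The following statements are equivalent:*

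(1) *$\sigma$ is a switching of the positive pattern.*

(2) *$(P_0)$ is exact on $S_\sigma$.*

(3) *$(P_k)$ is exact on $S_\sigma$ for some $k\ge0$.*

(4) *Every nonnegative form in $K_\sigma$ is SOS.*

*Proof* Lemma 2.1 gives (1)⇒(2), the implication (2)⇒(3) is trivial, and Proposition 4.1 gives (3)⇒(4).

Assume (4). Apply Lemma 4.1 with $r=4$ and
$$(\mu_1,\dots,\mu_4)=X_4^{m-4}\bigl(X_1^2X_2^2,\ X_2^2X_3^2,\ X_3^2X_1^2,\ X_1X_2X_3X_4\bigr).\tag{3}$$
If $\sigma$ were not balanced, some minor of $K_\sigma$ would contain either $T$ or the nonnegative non-SOS form $X_4^{m-4}Q_0$. Both are impossible, by Lemma 2.5 and Proposition 3.2.

So, after switching, every nonsquare monomial is available with a minus sign. By Proposition 3.1, no mixed square is available with a plus sign. The switched pattern is therefore the positive one. □

**Corollary 4.1** (Maximality of Essential Nonnegativity) *Let $m\ge4$ be even, $n\ge5(m+1)$, and $k\ge0$. For every mixed monomial $x^\alpha$, there is a rational symmetric tensor $\mathcal A$ with $f_\alpha<0$, with all other mixed coefficients positive, and with $v_k(\mathcal A)>\lambda_1(\mathcal A)$.*

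*Proof* Let $\sigma$ be negative only at $x^\alpha$. A switching with $s_i\ne s_j$ changes the signs of both $x_i^{m-1}x_j$ and $x_ix_j^{m-1}$. Hence $\sigma$ is not a switching of the positive pattern, and $v_k>\lambda_1$ somewhere on $S_\sigma$.

The functions $v_k$ and $\lambda_1$ are convex. They are finite on the whole tensor space, since $\lambda_1\le v_k\le v_0$ and $(P_0)$ is always feasible [4, proof of Proposition 4.1]. So they are continuous, and the strict inequality holds at some rational interior point of $S_\sigma$. □

**Remark 4.1** (The assumptions) Some lower bound on $n$ is needed, because in Hilbert's cases every orthant is exact. It also matters that no entry is prescribed to vanish, as the classes in [6, 7] show. In statement (3), the level is fixed for the whole orthant, so the theorem does not exclude finite convergence of the hierarchy for an individual tensor.

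## 5 General Semi-definite Programs

In this section, we allow semi-definite programs of any form and any size. We say that $\lambda_1$ has a *semi-definite representation on* $S_\sigma$ if the epigraph
$$\{(\mathcal A,r):\mathcal A\in S_\sigma,\ \lambda_1(\mathcal A)\le r\}$$
is a linear image of the solution set of a linear matrix inequality. By Lemma 2.1, this holds for the positive pattern and its switchings.

The following lemma is an instance of a known criterion [12, 20, 21]. We include its short proof.

**Lemma 5.1** *If $\lambda_1$ has a semi-definite representation on $S_\sigma$, then $K_\sigma$ is weakly exact.*

*Proof* Take the slice $r=0$ of the epigraph. It shows that the nonnegative forms of $K_\sigma$ are the forms $h_w$ with $M(w)\succeq0$, where $h_w$ and the symmetric matrix $M(w)$ depend affinely on $w$. Restrict $w$ to the affine hull of the feasible set and remove the common kernel of the matrices $M(w)$. The inequality is then strictly feasible.

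For each $x$, the affine function $w\mapsto h_w(x)$ is nonnegative on the feasible set. By semi-definite duality, there are a square matrix $R(x)$ and a number $c(x)$ such that
$$h_w(x)=\langle R(x)R(x)^T,M(w)\rangle+c(x)^2\quad\text{for all }w.$$
By semialgebraic choice [17], we may take $R$ and $c$ to be semialgebraic functions of $x$. For feasible $w$, the right side equals $\|M(w)^{1/2}R(x)\|_F^2+c(x)^2$. Hence $h_w\in\Sigma U^2$, where $U$ is spanned by $c$ and the entries of $R$. □

Next, we show that many disjoint squares of the wrong sign destroy even weak exactness. Each such square lets us introduce a variable equal to a weighted geometric mean of two others.

**Proposition 5.1** (Many Squares of the Wrong Sign) *Let $K$ be a class in which every nonsquare monomial is available with a minus sign. Suppose that $160m$ mixed squares with pairwise disjoint supports are available with a plus sign. Then $K$ is not weakly exact.*

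*Proof* Mark one variable in each of the $160m=320d$ squares. Its exponent takes one of $d-1$ values, so we can select $315$ squares whose marked variables have the same even exponent $a$. Put $\theta=a/m$ and $\kappa=\theta(1-\theta)$.

We first describe a system of equations. Start with variables $u_1,\dots,u_4$, and define
$$u*v:=|u|^\theta|v|^{1-\theta},\qquad u\circ v:=(u_4*u)*(v*u_4)=|uv|^\kappa|u_4|^{1-2\kappa}.$$
With $X_i:=|u_i|^{m\kappa^2}$, we have
$$\bigl((u_{i_1}\circ u_{i_2})\circ(u_{i_3}\circ u_{i_4})\bigr)^m=|u_4|^{m(1-4\kappa^2)}X_{i_1}X_{i_2}X_{i_3}X_{i_4}.\tag{4}$$
There are $35$ quartic monomials in $X_1,\dots,X_4$, and each expression (4) uses nine operations $*$. Introduce one new variable for each operation, omitting an operation whose operands are the same variable. This gives $u_1,\dots,u_L$, with $L\le319$, and equations
$$|u_k|=u_{i(k)}*u_{j(k)}\qquad(5\le k\le L),\tag{5}$$
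where $i(k),j(k)<k$ are distinct.

We now realize this system in a minor of $K$. All contractions with $\varepsilon=1$ are allowed. The unselected squares involve at least $2(160m-315)\ge650\ge2L$ variables. Contract $L$ disjoint pairs of them to obtain $u_1,\dots,u_L$. Every mixed monomial in the $u_k$ is the image of a nonsquare, and so is available with a minus sign.

For each $k\ge5$, take a separate selected square. Contract its marked variable onto $u_{i(k)}$ and its other variables onto $u_{j(k)}$. Delete all unused variables. The resulting minor contains
$$P=\sum_{k=5}^L\Bigl(u_k^d-u_{i(k)}^{a/2}u_{j(k)}^{(m-a)/2}\Bigr)^2,$$
and (5) holds on the zero set $V$ of $P$.

Let $Q$ be a nonnegative quartic form in four variables. By (4), some linear combination of the $u_k^m$ equals $|u_4|^{m(1-4\kappa^2)}Q(X)$ on $V$. This combination belongs to the minor and is nonnegative on $V$.

Suppose that $K$ is weakly exact. The positive points of $V$ with $u_4=1$ are parametrized semialgebraically by $(X_1,X_2,X_3)\in(0,\infty)^3$. By Lemmas 2.4 and 2.5, there is one finite-dimensional space $U$ of semialgebraic functions on $(0,\infty)^3$ such that $\Sigma U^2$ contains $Q(X_1,X_2,X_3,1)$ for every nonnegative quartic $Q$. These polynomials include all translates and dilates of $Q_0(X_1,X_2,X_3,1)$. Lemma 2.3(b) then shows that $Q_0$ is SOS, a contradiction. □

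**Theorem 5.1** (Necessary Condition for a Semi-definite Representation) *Let $m\ge4$ be even and $n\ge35(m+1)$. Suppose that $\lambda_1$ has a semi-definite representation on $S_\sigma$. Then $\sigma$ has a switching $\sigma'$ such that:*

(1) *$\sigma'_\alpha=1$ for every nonsquare monomial $x^\alpha$;*

(2) *some set of at most $80m^2$ indices meets the support of every $x^\alpha$ with $\sigma'_\alpha=-1$.*

*In particular, deleting these indices makes every tensor in $S_{\sigma'}$ essentially nonnegative.*

*Proof* By Lemmas 5.1 and 2.5, every minor of $K_\sigma$ is weakly exact. Suppose that $\sigma$ is not balanced. Apply Lemma 4.1 with $r=34$ to all monomials of degree $m$ in $X_1,\dots,X_4$ that are divisible by $X_4^{m-4}$, other than $X_4^m$, listing those in (3) first.

By Proposition 3.2, no minor contains $T$. So some minor contains $X_4^{m-4}Q$ for every quartic form $Q$. Setting $X_4=1$ and applying Lemma 2.3(b), we again find that $Q_0$ is SOS. This contradiction shows that $\sigma$ is balanced, which proves (1).

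Choose a maximal family of squares with $\sigma'_\alpha=-1$ and pairwise disjoint supports. By Proposition 5.1, it has fewer than $160m$ members. Each support has at most $m/2$ elements, so their union has at most $80m^2$. By maximality, this union meets the support of every $x^\alpha$ with $\sigma'_\alpha=-1$. This proves (2). □

## 6 Conclusion and Remarks

We have shown that, for even $m\ge4$ and $n\ge5(m+1)$, sum of squares programming at a fixed level finds the maximum eigenvalue on exactly $2^{n-1}$ orthants, namely the switchings of the essentially nonnegative one. For $n\ge35(m+1)$, every orthant with a semi-definite representation agrees with one of these after at most $80m^2$ indices are deleted.

Theorem 5.1 gives only a necessary condition. In particular, we do not know whether $\lambda_1$ has a semi-definite representation on an orthant whose only negative sign is at one square monomial. For $n\ge5(m+1)$, Theorem 4.1 shows that such a representation could not come from the Lasserre hierarchy. We have also not determined the least dimension in which Theorem 4.1 holds, or whether it can be bounded independently of $m$. Finally, it would be useful to extend the classification to patterns with prescribed zero entries.
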